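\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

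\title{The Regret of EE-Net: A Counterexample\\ and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the regret analysis of EE-Net, a contextual bandit algorithm built from two neural networks. Its main theorem asserts a dimension-free $\calo(\sqrt{T\log T})$ regret for i.i.d.\ arms and an arbitrary bounded reward function. We cannot give a simpler proof of that theorem, because it is false. Under its hypotheses, every algorithm can be forced to incur regret at least $T/4-\calo(1)$, already with two arms, planar contexts and no noise. We then give a short proof of a weaker, corrected theorem for a rescaled online version of EE-Net. It recovers the claimed dimension-free rate for two arms and noiseless rewards that the network approximates near its initialization. With noise the rate becomes $T^{3/4}$ up to a logarithmic factor, and we show that this exponent is optimal.
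\end{abstract}

\section{Introduction}

A contextual bandit learner repeatedly chooses among $n$ arms described by feature vectors, and sees the reward of the chosen arm only. Its regret is the reward it loses over $T$ rounds by not knowing the reward function. Guarantees usually depend on how complex this function is. For neural methods such as NeuralUCB \citep{zhou2020} and NeuralTS \citep{zhang2021}, the complexity enters through a kernel norm and an effective dimension.

EE-Net \citep{ban2022} fits the reward with one network and the residual of that fit with a second. Theorem~1 of that paper states that playing the arm with the largest sum of the two outputs has regret $\calo(\sqrt{T\log T})$, with no complexity term at all. Such a guarantee is impossible, for a simple reason. Cut a circle into very many arcs and give each arc a reward of $0$ or $1$ by a coin toss. Random contexts almost never revisit an arc, so past rewards say nothing about the present arms. With two arms, the learner earns about $1/2$ per round, while the better arm earns about $3/4$.

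We make this argument precise and then ask how much of the theorem can be saved. Our contributions are the following.
\begin{enumerate}
\item We disprove Theorem~1 of \citet{ban2022}. The counterexample applies to every width, step size and training time, and it persists if the hidden constants may depend on the data distribution (Theorem~\ref{thm:false}).
\item We prove a corrected bound (Theorem~\ref{thm:true}). It falls short of the original statement: it contains a complexity term, depends on the noise and more strongly on $n$, and concerns online updates of rescaled networks. It needs no separability assumption. The proof consists of two elementary lemmas and the known near-linearity of wide networks.
\item We show that the loss caused by noise is unavoidable, and that accurate predictions on the played arms do not imply $\sqrt T$ regret when $n\ge3$ (Proposition~\ref{prop:sharp}).
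\end{enumerate}
Sec.~\ref{sec:prob} fixes the model, Sec.~\ref{sec:method} describes the algorithms, and Sec.~\ref{sec:analysis} states the results. Complete proofs are in the appendices.

\section{Related Work}

\para{Neural bandits.} The closest works are \citet{deb2024} and \citet{ban2026}. The former show that the upper bounds for NeuralUCB and NeuralTS can be $\Omega(T)$. They criticize the i.i.d.\ assumption and the storage cost of EE-Net, but quote its bound as valid. The latter is the journal version of EE-Net. It replaces retraining by one gradient step per round and states a bound involving an approximation error. We borrow both ideas, but use none of its results. We know of no earlier refutation of the original theorem. Our only outside result about networks is from \citet{cao2019}, who build on \citet{allen2019} and also combine near-linearity with online gradient descent.

\para{Regression and greedy play.} Our Lemma~\ref{lem:gd} adapts the analysis of the Widrow--Hoff rule by \citet{cesa1993}. Inverse gap weighting and its analysis are due to \citet{abe1999} and \citet{foster2020}, and \citet{deb2024} apply it to networks. Greedy play is known to succeed in linear bandits with diverse contexts \citep{kannan2018,bastani2021}. Our argument for greedy play uses only that the arms of a round are i.i.d.; we have not seen it elsewhere.

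\para{Lower bounds.} Theorem~\ref{thm:false} transfers two classical arguments to bandits: the no-free-lunch argument \citep{wolpert1996} and the construction of a single distribution with slow convergence \citep{devroye1982}. The exponent $3/4$ for dimension-free linear bandits goes back to \citet{abe1999}. We verify it for i.i.d.\ arms by Assouad's standard method.

\section{Problem Definition}\label{sec:prob}

Let $T,n\ge2$. The pairs $(\bx_{t,i},r_{t,i})$, $t\in[T]$, $i\in[n]$, are i.i.d.\ from a distribution $\cald$ under which $\bx\in\mathbb{R}^d$ is a unit vector and $r\in[0,1]$. Write $h(\bx)=\E[r\mid\bx]$. In round $t$, a \emph{learner} sees $\bx_{t,1},\dots,\bx_{t,n}$, picks an index $i_t$, and observes the reward $r_t=r_{t,i_t}$ of $\bx_t=\bx_{t,i_t}$. It may use a random initialization $\btheta_0$ and other private randomness, both independent of the data. Its pseudo regret, a function of the initialization, is
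\begin{equation}
\bR_T=\E\Big[\sum_{t=1}^T\Big(\max_{i\in[n]}h(\bx_{t,i})-h(\bx_t)\Big)\,\Big|\,\btheta_0\Big].
\end{equation}

\para{Notation.} We write $[T]=\{1,\dots,T\}$, $\|\cdot\|$ for the Euclidean norm, $(\cdot)_+$ for the entrywise ReLU (with derivative $0$ at $0$), and $\bar s=\min\{1,\max\{0,s\}\}$. Constants hidden by $\calo(\cdot)$ are absolute.

\section{Method: EE-Net and Its Online Version}\label{sec:method}

Both networks have depth $L\ge2$, width $m$, and the form
\[
f(\bz;\btheta)=\bW_L(\bW_{L-1}\cdots(\bW_1\bz)_+\cdots)_+ .
\]
Initial weights are independent, $\mathcal N(0,2/m)$ in the hidden layers and $\mathcal N(0,1/m)$ in the last. The two initializations form $\btheta_0=(\btheta_0^1,\btheta_0^2)$.

\para{1) Exploitation Net.} The network $f_1$ is trained on inputs $\bx_t$ with labels $r_t$.

\para{2) Exploration Net.} Let $\bg$ be the parameter gradient of $f_1$ at $\bx$ at the start of round $t$, and put
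\begin{equation}\label{eq:phi}
\phi_t(\bx)=\tfrac1{\sqrt2}\big(\bg/\|\bg\|,\ \bx\big).
\end{equation}
If $\bg=0$, a fixed unit vector replaces $\bg/\|\bg\|$. The network $f_2$ is trained on inputs $\phi_t(\bx_t)$ with labels $r_t-f_1(\bx_t)$.

\para{3) Decision-maker.} The score in round $t$ is $s_t(\bx)=f_1(\bx)+f_2(\phi_t(\bx))$, computed with the current parameters. The \emph{greedy} rule, which is the one analyzed by \citet{ban2022}, plays an arm of largest score. We also consider the \emph{inverse gap} rule with parameter $\lambda>0$. It plays arm $i$ with probability
\begin{equation}\label{eq:igw}
\pi_i=\frac1{\mu+\lambda\Delta_i},\qquad \Delta_i=\max_{j\in[n]}\bar s_t(\bx_{t,j})-\bar s_t(\bx_{t,i}),
\end{equation}
where $\mu\in[1,n]$ makes the probabilities sum to one.

\para{Training.} The original EE-Net retrains both networks by gradient descent in each round, and then uses a uniformly random pair among those trained so far. Our \emph{online EE-Net} uses the networks
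\begin{equation}\label{eq:scale}
f_k(\bz;\bv)=\sqrt m\,\big[f(\bz;\btheta_0^k+\bv/\sqrt m)-f(\bz;\btheta_0^k)\big],\qquad k=1,2.
\end{equation}
The factor $\sqrt m$ is the normalization of \citet{cao2019}, and subtracting the initial output is a standard device \citep{chizat2019}. Starting from $\bv_0^1=\bv_0^2=0$, all layers take one gradient step per round, as in \citet{ban2026}:
\begin{equation}\label{eq:update}
\begin{aligned}
\bv_t^1&=\bv_{t-1}^1-\eta\,a_t\nabla_\bv f_1(\bx_t;\bv_{t-1}^1), & a_t&=f_1(\bx_t;\bv_{t-1}^1)-r_t,\\
\bv_t^2&=\bv_{t-1}^2-\eta\,a_t'\nabla_\bv f_2(\phi_t(\bx_t);\bv_{t-1}^2),\qquad & a_t'&=s_t(\bx_t)-r_t.
\end{aligned}
\end{equation}

\section{Regret Analysis}\label{sec:analysis}

We begin with the statement in question. Beyond the model of Sec.~\ref{sec:prob}, it makes one assumption on the data.

\begin{assumption}[$\rho$-Separability]\label{ass:sep}
Any two of the $Tn$ contexts are more than $\rho$ apart, and their images under \eqref{eq:phi} are at least $\rho$ apart.
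\end{assumption}

Two i.i.d.\ points of a compact sphere are within distance $\rho$ with positive probability, so no $\cald$ satisfies this assumption almost surely. It must therefore be read as an event that either has high probability or is conditioned on. We treat both readings.

\begin{claim}[Theorem 1 of \citealp{ban2022}]
Let $\delta\in(0,1)$ and $\rho\le\calo(1/L)$. Let the width be large enough, and let the step sizes and iteration counts be set as prescribed there in terms of $T,n,L,\rho,\delta,m$ and a training accuracy. Under Assumption~\ref{ass:sep}, with probability at least $1-\delta$ over $\btheta_0$, the original EE-Net with the greedy rule has
\[
\bR_T=\calo\big(L\sqrt T+\sqrt{T\log(Tn/\delta)}\big).
\]
\end{claim}

\begin{theorem}\label{thm:false}
Let the contexts be uniform on the unit circle, and let $r=h(\bx)$.
\begin{enumerate}[label=(\arabic*)]
\item For every $T$, every $\gamma\in(0,1)$ and every learner, there is a $\{0,1\}$-valued step function $h$ such that, with probability at least $1-\gamma$ over $\btheta_0$,
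\[
\bR_T\ge(\tfrac12-2^{-n})T-1\ge T/4-1.
\]
\item For every family of learners, one for each horizon, there is a single measurable $\{0,1\}$-valued $h$ such that, for infinitely many $T$, we have $\bR_T\ge\frac1{12}T^{1-n/\sqrt{\log_2T}}$ with probability at least $\frac1{12}$.
\item Assumption~\ref{ass:sep} fails with probability at most $(Tn)^2\rho$. If $\rho\le n^{-2}T^{-3}$, conditioning on it lowers $\bR_T$ by at most $1$.
\end{enumerate}
\end{theorem}

\textbf{The Claim is therefore false.} Fix $n$, $L$ and $\delta$, take $T$ large and $\rho\le n^{-2}T^{-3}$, and choose any hyperparameters the Claim allows. They do not depend on $h$, so parts (1) and (3) with $\gamma<1-\delta$ give a contradiction. By part (2), the Claim also fails if its constants may depend on $\cald$. The proof is in Appendix~\ref{app:false}.

\begin{remark}[\textbf{Where the original proof fails}]
We use the numbering of the arXiv version of \citet{ban2022}. Their Lemma~5.1 asserts that $\E|s_t(\bx_t)-r_t|$ tends to zero. If rewards are fair coins independent of the contexts, this quantity is at least $1/2$. The error can be traced to scaling. Their Lemma~C.4(1) finds parameters that fit arbitrary labels in a ball of radius $\calo(t^3\log m/(\rho\sqrt m))$. The proof of their Lemma~C.2 shows that all networks in this ball agree up to $o(1)$ as $m\to\infty$. One context, labeled first $0$ and then $1$, shows that the two statements are incompatible.
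\end{remark}

A correct bound has to account for the complexity of $h$. Let $S\ge1$, and let $\sigma\in[0,1]$ satisfy $\operatorname{Var}(r\mid\bx)\le\sigma^2$. Define
\begin{equation}\label{eq:psi}
\Psi=\E\Big[\min_{\|\bu\|\le S}\sum_{t,i}\big(f_1(\bx_{t,i};\bu)-h(\bx_{t,i})\big)^2\,\Big|\,\btheta_0\Big],
\qquad B=LS^2+\sigma S\sqrt{LT}+\Psi .
\end{equation}

\begin{theorem}\label{thm:true}
Let $\delta\in(0,1)$ and let $C_0$ be the absolute constant of Lemma~\ref{lem:cg}. Suppose
\[
m\ge\operatorname{poly}(T,n,L,S,\log(1/\delta)),\qquad \eta=\frac{\nu}{C_0L},\qquad \nu=\min\Big\{\frac12,\frac{S\sqrt L}{\sigma\sqrt T}\Big\},
\]
with $\nu=1/2$ if $\sigma=0$. With probability at least $1-\delta$ over $\btheta_0$, online EE-Net satisfies
\[
\bR_T=\begin{cases}
\calo\big(\sqrt{BT\log T}\big) & \text{for the greedy rule and } n=2,\\
\calo\big(nB^{1/n}T^{1-1/n}\big) & \text{for the greedy rule and } n\ge3,\\
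\calo\big(nT/\lambda+\lambda B\big) & \text{for the inverse gap rule and any } n.
\end{cases}
\]
The last bound is $\calo(\sqrt{nBT})$ when $\lambda$ is of order $\sqrt{nT/B}$.
\end{theorem}

\para{Comparison with existing works.} For $n=2$, $\sigma=0$ and $\Psi=\calo(1)$, Theorem~\ref{thm:true} gives $\calo(S\sqrt{LT\log T})$. This is the claimed rate in $T$, free of both the input dimension and the effective dimension. The bound stated by \citet{ban2026} has an approximation error but no term for the radius of the parameter ball. By Theorem~\ref{thm:false}, a bound of that form can hold only if its approximation error is $\Omega(T)$ on our instance. Our bound pays for the radius through $S$.

\begin{remark}[\textbf{Rewards with small $\Psi$}]\label{rem:psi}
Let $L=2$ and $h(\bx)=2\E[\alpha(\bg)\langle\bg,\bx\rangle_+]$, where $\bg\sim\mathcal N(0,\mathbf I_d)$ and $\E\alpha(\bg)^4\le3$. The choice $\alpha(\bg)=\langle\bg,\bw\rangle$ gives every linear function $\langle\bw,\bx\rangle$ with $\|\bw\|\le1$. Write the initial rows of $\bW_1$ as $\sqrt{2/m}\,\bg_j$. Let $\bu$ have entries $\sqrt{2/m}\,\alpha(\bg_j)$ in the last layer and zeros elsewhere. Then $f_1(\bx;\bu)=\frac2m\sum_j\alpha(\bg_j)\langle\bg_j,\bx\rangle_+$ has mean $h(\bx)$ and variance at most $12/m$. Also $\|\bu\|^2$ has mean at most $4$ and variance at most $12/m$, so $\bbp(\|\bu\|>3)\le1/m$. Using $0$ in place of $\bu$ on that event gives $\E\Psi\le13Tn/m$ for $S=3$, in every dimension.
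\end{remark}

Appendix~\ref{app:true} proves Theorem~\ref{thm:true}. The main obstacle is that regret depends on the prediction error at the best arm, whereas training controls the error at the played arm. The next lemma connects the two. For greedy play it rests on one observation: with probability $p^n$, all $n$ arms fall in a given set of measure $p$, and the learner is then forced to play in that set.

\begin{lemma}\label{lem:decide}
Let $s_t$ be any score functions, each determined before the arms of round $t$ are drawn, and let $\cale=\E[\sum_t(\bar s_t(\bx_t)-h(\bx_t))^2\mid\btheta_0]$. The greedy rule satisfies
\[
\bR_T\le2+\sqrt{2\cale T\log T}\quad(n=2),\qquad\qquad \bR_T\le2n\,\cale^{1/n}T^{1-1/n}\quad(n\ge3).
\]
The inverse gap rule satisfies $\bR_T\le(n+1)T/\lambda+\lambda\cale/2$.
\end{lemma}

\begin{remark}[\textbf{Scope}]
Lemma~\ref{lem:decide} also covers the original EE-Net, but we bound $\cale$ only for the online version. Our bound shows that $f_2$ does little harm. It does not show that $f_2$ helps.
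\end{remark}

The following examples, proved in Appendix~\ref{app:sharp}, account for the slower rates in Theorem~\ref{thm:true}.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}[label=(\arabic*)]
\item Let $n=2$ and $d=\lceil32\sqrt T\rceil+1$. For every learner there is an instance with Bernoulli rewards and $h(\bx)=\langle\bw,\bx\rangle$, $\|\bw\|=1$, on which $\E\bR_T\ge T^{3/4}/50$.
\item For every $n$ there are a noiseless instance and score functions for which the greedy rule has $\cale\le1$ and $\bR_T\ge T^{1-1/n}/12$.
\end{enumerate}
\end{proposition}

On the instances of part (1), Theorem~\ref{thm:true} and Remark~\ref{rem:psi} give $\calo(T^{3/4}\sqrt{\log T})$, which is optimal up to the logarithmic factor. Part (2) shows that the exponent of $T$ in Lemma~\ref{lem:decide} is sharp. It concerns general scores, and is not a lower bound for the trained networks.

\section{Conclusion}

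The regret theorem of EE-Net fails because it places no restriction on the reward function. Once the complexity of that function is accounted for, a short argument gives the claimed rate for the online version with two arms and no noise. Inverse gap weighting extends the $\sqrt T$ rate to any fixed number of arms, while noise forces the dimension-free rate up to $T^{3/4}$. These results do not bear on the experiments reported for EE-Net.

\appendix

\section{Proof of Theorem \ref{thm:false}}\label{app:false}

\begin{proof}
(1) Cut the circle into $N\ge n^2T^4/\gamma$ equal arcs, and let the values of $h$ on the arcs be independent fair bits. Fix $\btheta_0$. Call a round \emph{fresh} if its $n$ contexts lie in $n$ different arcs, none of which contains an earlier context. By a union bound, a round fails to be fresh with probability at most $n^2T/N$.

Condition on the contexts up to a fresh round, the earlier rewards, and the learner's randomness. The learner's choice is then fixed, and the $n$ current rewards are still independent fair bits. The chosen reward has mean $1/2$ and the largest has mean $1-2^{-n}$. Since regret is nonnegative in every round,
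\[
\E_h\bR_T\ge(\tfrac12-2^{-n})\,T\,(1-n^2T/N)\ge(\tfrac12-2^{-n})T-\tfrac12 .
\]

Flipping one bit affects the run only if some context lies in its arc, which has probability at most $nT/N$. So the flip changes $\bR_T$ by at most $c=nT^2/N$. A function of $N$ independent variables with differences bounded by $c$ has variance at most $Nc^2/4$ \citep[Corollary~3.2]{boucheron2013}. Hence $\operatorname{Var}_h\bR_T\le\gamma/4$, and Chebyshev's inequality gives
\[
\bbp_h\big(\bR_T<(\tfrac12-2^{-n})T-1\big)\le\gamma .
\]
This holds for every $\btheta_0$. By Fubini's theorem, for some fixed $h$ the same event has probability at most $\gamma$ over $\btheta_0$.

(2) Take disjoint arcs $I_k$ of measure $2^{-k}$, $k\ge1$, and put $T_k=2^{k^2}$. Cut $I_k$ into $5n^2T_k$ equal arcs, and label all the small arcs by independent fair bits. At horizon $T_k$, consider the rounds whose $n$ contexts all lie in $I_k$. Their expected number is $T_k2^{-kn}$. Let $Y_k(h,\btheta_0)\in[0,1]$ be the expected regret incurred in these rounds, divided by $T_k2^{-kn}$.

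Each such round is fresh with conditional probability at least $4/5$, so the argument in (1) gives $\E Y_k\ge\frac45\cdot\frac14=\frac15$. By the reverse Fatou lemma, $\E_h\limsup_k\E_{\btheta_0}Y_k\ge\frac15$. Thus some fixed $h$ has $\E_{\btheta_0}Y_k\ge\frac16$ for infinitely many $k$. For those $k$, we have $Y_k\ge\frac1{12}$ with probability at least $\frac1{12}$, and then $\bR_{T_k}\ge\frac1{12}T_k2^{-kn}=\frac1{12}T_k^{1-n/k}$.

(3) Assume $\rho\le1$, as otherwise there is nothing to prove. By the second block of \eqref{eq:phi}, Assumption~\ref{ass:sep} holds for all network parameters once the contexts are more than $\sqrt2\rho$ apart. A given pair violates this with probability $\frac2\pi\arcsin(\rho/\sqrt2)\le\rho$, and there are fewer than $(Tn)^2$ pairs. Finally, if $Z\in[0,T]$ and $\bbp(A^c)\le1/T$, then $\E[Z\mid A]\ge\E[Z\mathbf 1_A]\ge\E Z-1$.
\end{proof}

\section{Proof of Theorem \ref{thm:true}}\label{app:true}

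We first deduce the theorem from Lemmas~\ref{lem:decide}--\ref{lem:cg}, and then give the lemmas.

\begin{proof}
By Lemma~\ref{lem:decide}, it suffices to show that $\cale=\calo(B)$.

\emph{Step 1: the networks are nearly linear.} Put $D=2S+7\sqrt{Tn}$. Call a function $F$ \emph{regular} if, whenever $\|\bv\|,\|\bv'\|\le D$,
\begin{equation}\label{eq:regular}
\eta\|\nabla F(\bv)\|^2\le\nu,\qquad |F(\bv')-F(\bv)-\langle\nabla F(\bv),\bv'-\bv\rangle|\le\sqrt{\nu/T}.
\end{equation}
Fix a unit vector $\bz$ and apply Lemma~\ref{lem:cg} with $\omega=D/\sqrt m$. By \eqref{eq:scale}, $f_k(\bz;\cdot)$ has squared gradient norm at most $C_0L$ and linearization error at most $C_0D^{4/3}L^3m^{-1/6}\sqrt{\log m}$. Since $1/\nu\le2\sqrt T$, for polynomially large $m$ it is regular except with probability $C_0L^2\exp(-c_0m^{2/3})$.

Condition on all contexts and rewards. The inputs of $f_1$ are then $Tn$ fixed vectors. Given also $\btheta_0^1$, the input $\phi_t(\bx_t)$ of $f_2$ is determined by $i_1,\dots,i_t$. These inputs therefore range over a set of at most $Tn^T$ unit vectors that is independent of $\btheta_0^2$. Let $\calg$ be the event that each network is regular at all of its inputs just listed. For polynomially large $m$, a union bound gives
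\[
\bbp(\calg^c)\le2Tn^TC_0L^2\exp(-c_0m^{2/3})\le\delta/T .
\]
By Markov's inequality, $\bbp(\calg^c\mid\btheta_0)\le1/T$ with probability at least $1-\delta$. Fix such a $\btheta_0$.

\emph{Step 2: the played rewards are predicted well.} Let $\bu$ attain the minimum in \eqref{eq:psi}, chosen as a measurable function of the contexts, and put $b_t=f_1(\bx_t;\bu)-r_t$. The minimum is at most $Tn$ because $f_1(\cdot\,;0)=0$. Hence $\|b\|\le\sqrt{Tn}+\sqrt T\le2\sqrt{Tn}$. As $\eta\le1$, Lemma~\ref{lem:gd} applies on $\calg$ to $f_1$ with comparator $\bu$, and gives
\[
\|a\|^2\le(1+6\nu)\|b\|^2+2S^2/\eta+2 .
\]
For $f_2$, the labels are $-a_t$, so the comparator $0$ has residuals $a_t$. Moreover $\eta(2\|a\|^2+1)\le32Tn+4S^2+5\le D^2$. So Lemma~\ref{lem:gd} applies again, and on $\calg$
\begin{equation}\label{eq:path}
\sum_t(s_t(\bx_t)-r_t)^2=\|a'\|^2\le(1+6\nu)\|a\|^2+2\le(1+30\nu)\|b\|^2+8S^2/\eta+10 .
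\end{equation}

\emph{Step 3: removing the noise.} Condition on the contexts of all rounds, the rewards before round $t$, and the learner's randomness. This fixes $\bu$, $s_t$ and $\bx_t$, while $r_t-h(\bx_t)$ has mean zero. With $V=\E\sum_t(r_t-h(\bx_t))^2\le\sigma^2T$, it follows that
\[
\E\sum_t(\bar s_t(\bx_t)-r_t)^2=\cale+V,\qquad \E\|b\|^2\le\Psi+V .
\]
Replacing $s_t$ by $\bar s_t$ does not increase the left side of \eqref{eq:path}, and makes it at most $T$. So $\calg^c$ contributes at most $1$ to its expectation, and
\[
\cale+V\le(1+30\nu)(\Psi+V)+8S^2/\eta+11 .
\]
Therefore $\cale\le16\Psi+30\nu\sigma^2T+8C_0LS^2/\nu+11$, which is $\calo(B)$ by the choice of $\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decide}]
Condition on $\btheta_0$ and put $e_t(\bx)=|\bar s_t(\bx)-h(\bx)|\in[0,1]$.

\emph{Greedy rule.} The played arm also maximizes $\bar s_t$. If it is not a best arm, the regret of the round is at most its error plus the error of a best arm. In either case the regret is at most $\sum_ie_t(\bx_{t,i})$. For $y\in[0,1]$, define
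\[
p_t(y)=\cald\{\bx:e_t(\bx)>y\},\qquad q(y)=\frac1T\sum_t\bbp\big(e_t(\bx_t)>y\big).
\]
Given $s_t$, all $n$ arms have error above $y$ with probability $p_t(y)^n$, and then so does the played arm. By Jensen's inequality,
\[
q(y)\ge\frac1T\sum_t\E\big[p_t(y)^n\big]\ge\Big(\frac1T\sum_t\E\,p_t(y)\Big)^n .
\]
We have $\E\,e_t(\bx_{t,i})=\int_0^1\E\,p_t(y)\,dy$ and $\int_0^1yq(y)\,dy=\cale/(2T)$. For any $y_0\in[0,1]$, use $q\le1$ on $[0,y_0]$ and H\"older's inequality on $[y_0,1]$ to get
\[
\bR_T\le nT\int_0^1q(y)^{1/n}dy\le nT\Big[y_0+\Big(\frac{\cale}{2T}\Big)^{1/n}\Big(\int_{y_0}^1y^{-1/(n-1)}dy\Big)^{1-1/n}\Big].
\]
For $n=2$, take $y_0=1/T$; the last integral is $\log T$. For $n\ge3$, take $y_0=0$; it is $\frac{n-1}{n-2}\le2$.

\emph{Inverse gap rule} (following \citealp{abe1999,foster2020}). Fix a round and its arms, write $\varepsilon_i=e_t(\bx_{t,i})$, and let $*$ index a best arm. Playing arm $i$ costs at most $(\varepsilon_*-\Delta_*)+\Delta_i+\varepsilon_i$. By \eqref{eq:igw} and the AM--GM inequality,
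\[
\varepsilon_*-\Delta_*\le\frac{\lambda\pi_*\varepsilon_*^2}4+\frac\mu\lambda,\qquad
\sum_i\pi_i\Delta_i=\frac{n-\mu}\lambda,\qquad
\varepsilon_i\le\frac{\lambda\varepsilon_i^2}4+\frac1\lambda .
\]
The expected cost is thus at most $(n+1)/\lambda+\frac\lambda2\sum_i\pi_i\varepsilon_i^2$. Take expectations and sum over the rounds.
\end{proof}

\begin{lemma}\label{lem:gd}
Let $0<\nu\le1/2$, let $F_1,\dots,F_T$ satisfy \eqref{eq:regular}, and let $y_1,\dots,y_T$ be real. Put $\bv_0=0$, $a_t=F_t(\bv_{t-1})-y_t$ and $\bv_t=\bv_{t-1}-\eta a_t\nabla F_t(\bv_{t-1})$. Suppose a comparator $\bu$ and its residuals $b_t=F_t(\bu)-y_t$ satisfy $2\|\bu\|+\sqrt{\eta(2\|b\|^2+1)}\le D$. Then
\[
\|a\|^2\le(1+6\nu)\|b\|^2+2\|\bu\|^2/\eta+2 .
\]
\end{lemma}

\begin{proof}
Suppose $\bv_0,\dots,\bv_{t-1}$ have norm at most $D$. By \eqref{eq:regular}, $\langle\nabla F_t(\bv_{t-1}),\bv_{t-1}-\bu\rangle=a_t-c_t$ for some $c_t$ with $|c_t-b_t|\le\sqrt{\nu/T}$. By Cauchy--Schwarz, $c_t^2\le b_t^2/(1-\nu)+1/T$. Using $2a_tc_t\le a_t^2+c_t^2$, we obtain
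\[
\|\bv_t-\bu\|^2-\|\bv_{t-1}-\bu\|^2\le-2\eta a_t(a_t-c_t)+\eta\nu a_t^2\le\eta\big(c_t^2-(1-\nu)a_t^2\big).
\]
Summing this inequality over the first $t$ steps gives
\[
\|\bv_t-\bu\|^2+\eta(1-\nu)\sum_{\tau\le t}a_\tau^2\le\|\bu\|^2+\eta\Big(\frac{\|b\|^2}{1-\nu}+1\Big).
\]
In particular $\|\bv_t\|\le2\|\bu\|+\sqrt{\eta(2\|b\|^2+1)}\le D$, so by induction the last display holds for $t=T$. Divide it by $\eta(1-\nu)$ and use $(1-\nu)^{-2}\le1+6\nu$, which holds on $[0,1/2]$ by convexity.
\end{proof}

\begin{lemma}[Lemmas 4.1 and B.3 of \citealp{cao2019}]\label{lem:cg}
There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Fix a unit vector $\bz$ and $0<\omega\le c_0L^{-6}(\log m)^{-3}$. With probability at least $1-C_0L^2\exp(-c_0m\omega^{2/3}L)$, all $\btheta,\btheta'$ within distance $\omega$ of the initialization satisfy
\[
\|\nabla_{\btheta} f(\bz;\btheta)\|^2\le C_0L,\qquad
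|f(\bz;\btheta')-f(\bz;\btheta)-\langle\nabla_{\btheta} f(\bz;\btheta),\btheta'-\btheta\rangle|\le C_0\omega^{4/3}L^3\sqrt{\log m}.
\]
\end{lemma}

\citet{cao2019} state these bounds layer by layer for the network $\sqrt m f$. We have divided by $\sqrt m$ and summed over the layers. The input dimension plays no role, since for a fixed unit input the first layer enters only through $\bW_1\bz$.

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{proof}
(1) Let $k=\lceil32\sqrt T\rceil$ and $\beta=1/(2\sqrt k)$, and draw independent uniform signs $\xi_1,\dots,\xi_k$. A context is $(\mathbf e_0+\mathbf e_j)/\sqrt2$, where $\mathbf e_0,\dots,\mathbf e_k$ is the standard basis and $j$ is uniform in $[k]$. Take the unit vector $\bw=\sqrt2(\frac12,\beta\xi_1,\dots,\beta\xi_k)$, so that context $j$ has mean reward $\frac12+\beta\xi_j$.

Fix a round, and let $M_j$ be the mean of $\xi_j$ given all earlier context--reward pairs, played or not. Then $\E|M_j|$ is the total variation distance between the laws of these pairs under $\xi_j=1$ and $\xi_j=-1$. With the other signs fixed, the Kullback--Leibler divergence between the two laws is at most
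\[
\frac{2T}k\cdot2\beta\log\frac{1+2\beta}{1-2\beta}\le\frac{2T}k\cdot16\beta^2=\frac{8T}{k^2}.
\]
Pinsker's inequality and convexity give $\E|M_j|\le2\sqrt T/k\le1/16$. The two current indices $j_1,j_2$ are independent of the past and of the signs. So the sign of the played arm has mean at most $\E|M_{j_1}|+\E|M_{j_2}|\le1/8$. The larger of the two signs has mean $(1-1/k)/2\ge3/8$. Each round therefore costs at least $\beta/4$ on average, and some choice of signs has $\E\bR_T\ge T/(8\sqrt k)\ge T^{3/4}/50$.

(2) Use two contexts: $\bx^+$ has reward $1$ and probability $p=(2T)^{-1/n}$, and $\bx^-$ has reward $1/2$. Give $\bx^-$ the score $1/2$. Give $\bx^+$ the score $0$ until it has been played, and $1$ afterwards. At most one played arm is ever mispredicted, so $\cale\le1$.

The greedy rule first plays $\bx^+$ in a round where all arms equal $\bx^+$. Hence, at the start of any round, $\bx^+$ is still unplayed with probability at least $1-Tp^n=1/2$. Independently, both contexts appear in that round with probability at least $p-p^n\ge p/2$. When both events occur, the round costs $1/2$. Thus $\bR_T\ge Tp/8\ge T^{1-1/n}/12$.
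\end{proof}

\end{document}
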